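\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbI}{\mathbb I}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\bz}{\bm z}
\def\eop{\hfill$\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{\Large\bf Resolution Limits of Convolution-based Classification for Locally Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convolution followed by pooling underlies many of the most accurate general-purpose time series classifiers. On locally stationary series, these classifiers have been reported to lose to a simple structural rule based on time-varying autoregressive coefficients. We prove that there is an intrinsic gap between the two approaches, and we determine its size. For every globally pooled architecture of fixed size, there are two fixed classes on which its error tends to $1/2$ as the series length $n$ grows. This holds for all kernels, dilations, decision rules and training sample sizes. The structural rule separates the same classes from one training series each. For Gaussian series, the smallest class difference that such architectures can always resolve is of exact order $1/\log n$, whereas a structural rule resolves $n^{-1/3}$. If the receptive field $R$ grows like a power of $n$ below $n^{2/3}$, the exact order is $(R\log n)^{-1/2}$. A polylogarithmic barrier also holds for linear decision rules with unlimited, position-dependent local features.
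\end{abstract}

\noindent{\bf Key Words:} Autoregressive approximation; Cluster expansion; Global pooling; Locally stationary time series; Random convolutional kernels; Time series classification.

\section{Introduction}

Many recordings are classified by the way their dependence changes over time. In electroencephalography (EEG), for instance, pathological recordings may move through a wider range of dynamics than healthy ones, at times that differ between patients. An analyst can estimate the evolving dynamics and compare subjects through the estimates. Alternatively, the analyst can apply a generic classifier and rely on its flexibility and on the training sample. We ask whether the second strategy can replace the first.

The literature follows the same two strategies. Model-based procedures compare time-varying spectra, wavelet spectra or variance functions \citep{huang,saki,chandler,fryz}. \citet{qdl} built on the autoregressive (AR) approximation of \citet{dz}, and used as their feature the maximum deviation of an AR coefficient over time; \citet{dqw} gave a multivariate version. Generic procedures include convolutional networks \citep{fawaz} and the random-kernel methods Rocket and MiniRocket \citep{rocket,mini}, whose family ranks among the best on standard benchmarks \citep{bakeoff}. They compute a local function at every position of the series and pool the results. \citet{qdl} found their rule more accurate than these methods on a time-varying AR(1) design and in an EEG study, though not on every design. They suggested that generic methods overlook temporal structure. Experiments cannot tell whether better kernels, a better decision rule or more training data would close the gap.

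This article shows that, in the worst case, none of these closes it. We describe a class by its \emph{occupation measure}, which records the fraction of time that the AR coefficients spend in each region. The maximum deviation is the width of the support of this measure. The \emph{resolution} of a family of classifiers is the smallest Wasserstein distance between two occupation measures that it can always detect.

Our main result, Theorem \ref{thm1}, shows that global pooling itself destroys the information. We construct two classes of one-dependent series that differ in the maximum deviation of their lag-one coefficient. Yet every globally pooled feature vector of a given size has nearly the same distribution under both classes, in total variation. No decision rule applied to these features can therefore succeed. Theorem \ref{thm2} treats linear decision rules, for which we also allow any number of features, position-dependent weights and exact arithmetic.

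Theorem \ref{thm3} constructs pooled features that match the bounds of Theorem \ref{thm1}. Corollary \ref{cor1} combines the two and gives the following resolutions for series of length $n$.
\begin{center}
\begin{tabular}{lcc}\hline
 & All series & Gaussian series\\ \hline
Global pooling, fixed receptive field & $\asymp1$ & $\asymp1/\log n$\\
Global pooling, receptive field $R\approx n^{s}$, $0<s<2/3$ & $\asymp(R\log n)^{-1/2}$ & $\asymp(R\log n)^{-1/2}$\\
Structural rule & $O(n^{-1/3})$ & $O(n^{-1/3})$\\ \hline
\end{tabular}
\end{center}
Thus a fixed architecture can need exponentially longer Gaussian series than the structural rule, and for non-Gaussian series no length may suffice.

We write $c$ and $C$ for positive constants that do not depend on $n$ and may change between occurrences, and $a_n\asymp b_n$ if $c\le a_n/b_n\le C$. The Euclidean norm is $|\cdot|$, the $L_q$ norm is $\|\cdot\|_q$, and $\mathrm{TV}$ is the total variation distance. The Wasserstein distance $W_1(\mu,\mu')$ is the maximum of $\int g\,d\mu-\int g\,d\mu'$ over $1$-Lipschitz functions $g$. We identify $\{1,\ldots,n\}$ with $\bbZ_n$, and call a set of cyclically consecutive indices an \emph{arc}.

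Section \ref{sec2} defines the classifiers and discusses related work. Section \ref{sec3} states the results, and Section \ref{sec4} discusses their scope. All proofs are in the supplementary appendix.

\section{Features and Classification Rules}\label{sec2}

\subsection{Structural classification based on AR coefficients}\label{sec21}

Let $\bz=(z_i)_{i=1}^n$ be a mean zero locally stationary series with local autocovariances $\gamma(t,j)$, $t\in[0,1]$. Fix an order $b\ge1$. Put $\gamma(t)=(\gamma(t,j))_{j=0}^b$ and $\Gamma(t)=(\gamma(t,|j-j'|))_{j,j'=1}^b$. The local AR coefficients are
\[
\phi(t)=(\phi_j(t))_{j=1}^b=\Gamma(t)^{-1}(\gamma(t,1),\ldots,\gamma(t,b))^\top=:\Phi(\gamma(t)).
\]
Under Assumption \ref{as1} below, $\gamma(t)$ stays in a fixed compact set on which $\Phi$ is Lipschitz. We extend $\Phi$ to a bounded Lipschitz map on $\bbR^{b+1}$. The occupation measure, and the maximum deviation of \citet{qdl}, are
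\[
\mu(\cdot)=\int_0^1\bbI\{\phi(t)\in\cdot\}\,dt,\qquad D^*(j)=\sup_{t,t'}|\phi_j(t)-\phi_j(t')|.
\]
Neither depends on the order in which the states are visited, and $\mu$ determines $D^*(j)$. The excess mass functional of \citet{chandler} is a summary of the same kind for the variance function.

To estimate them, divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal intervals. Let $\widehat\gamma(t)$ be the average of $X_i=(z_iz_{i-j})_{j=0}^b$ over those $i>b$ for which $i/n$ lies in the same interval as $t$. Let $\widehat\mu$ and $D(j)$ be the occupation measure and the maximum deviation of $\widehat\phi=\Phi(\widehat\gamma)$. Given one training series per class, the \emph{deviation rule} gives a new series the label of the training series that is closer in $D(1)$. The \emph{occupation rule} does the same with the $W_1$ distance between the measures $\widehat\mu$. For $b=1$, $D(1)$ is the feature of \citet{qdl}, with a simpler estimator in place of their sieve estimator.

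\subsection{Convolution-based classification}

We consider two families. The first restricts the features and leaves the decision rule free.

\begin{definition}[Global pooling]\label{def1}
Let a window $P\subset\bbZ_n$ and a boundary set $B\subset\bbZ_n$ each be a union of at most $L$ arcs of at most $R$ indices. For $r=1,\ldots,K$, let
\[
V_r=\sum_{i=1}^nf_{r,i}(z_{i+P})\qquad\text{or}\qquad V_r=\max_{1\le i\le n}f_{r,i}(z_{i+P}),
\]
where $z_{i+P}=(z_{i+j})_{j\in P}$. Each $f_{r,i}$ is measurable with values in $\{0,\ldots,Q\}$, and is the same function for all $i\notin B$. The functions $f_{r,i}$ may be chosen using $V_1,\ldots,V_{r-1}$. We call $V=(V_1,\ldots,V_K)$ a globally pooled feature vector of size $(L,R,K,Q)$. A globally pooled classifier is any function of $V$.
\end{definition}

The arcs may lie anywhere, so dilations are unrestricted. The set $B$ accommodates padding, and $Q$ is the numerical precision. The second family restricts the decision rule and leaves the features almost free.

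\begin{definition}[Linear read-out]\label{def2}
Call a measurable function of $\bz$ $L$-local if it depends on at most $L$ coordinates. A linear read-out of order $L$ with $K\ge0$ maxima is a classifier $\bbI\{T(\bz)>0\}$, where
\[
T(\bz)=\sum_uf_u(\bz)+\sum_{r=1}^K\Psi_r\Big(\max_{1\le i\le n}f_{r,i}(\bz)\Big).
\]
The first sum has any finite number of terms, all $f_u$ and $f_{r,i}$ are real and $L$-local, and the $\Psi_r$ are measurable real functions.
\end{definition}

Our lower bounds hold for every member of these families, even one chosen with full knowledge of both classes. By conditioning, they also hold for a member chosen at random or trained on an independent sample of any size.

\subsection{Comparison with existing methods and results}

Definition \ref{def1} with $L=1$ covers unit-stride convolutional networks with receptive field $R$ and global average or maximum pooling, at any depth and with any final layers. With $R=1$ and $L$ equal to the total number of kernel taps, it covers Rocket, MiniRocket and ensembles of them under circular padding. Zero padding is covered when the dilations are bounded. Since later features may depend on earlier ones, a series may first be standardized by its own mean and variance, computed in finite precision.

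Definition \ref{def2} covers Rocket and MiniRocket on unstandardized input, with zero padding, any dilations and any number of kernels. It also covers functional logistic regression, and networks with local pooling followed by one dense output layer. Neither definition covers recurrent networks, forests built on interval summaries, or run-length features.

Existing theory for convolutional time series models concerns approximation \citep{jiang} and central limit theorems for network outputs \citep{betken}. We know of no earlier lower bound for these classifiers on locally stationary series. The closest rates come from a different problem. \citet{tian} and \citet{vinayak} learn a distribution of coin biases from independent batches of $R$ tosses, and find the rate $1/R$ or $(R\log n)^{-1/2}$ according to the batch size. Their use of moment matching, and the gain of $\sqrt{\log n}$, go back to \citet{lns}. In that problem the data lack the information. Here the data contain it and the windows overlap, so we must show that pooling removes it. Statistical query bounds \citep{kearns} do not give this, since they allow averages to be perturbed adversarially. Pooled sums are exact, and their fluctuations or last digits could reveal the class.

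Several tools are borrowed. The proof of Theorem \ref{thm1} uses a conditioning device from local limit theorems \citep{dt} and the inductive approach to cluster expansions \citep{kp,dob}. Definition \ref{def2} extends the order of a perceptron \citep{mp}. Theorem \ref{thm2} reduces to the parity bound of \citet{abfr} by means of Bernoulli factories \citep{keane,beskos}. Theorem \ref{thm3}(b) uses the imaginary-noise correction of \citet{stef}.

\section{Theoretical Analysis}\label{sec3}

\subsection{Locally stationary time series and two phase-coupled classes}

We use the representation $z_i=G(i/n,\cF_i)$, where $\cF_i=(\ldots,\varepsilon_{i-1},\varepsilon_i)$ has i.i.d.\ entries \citep{wu}. Then $\gamma(t,j)=\operatorname{Cov}(G(t,\cF_0),G(t,\cF_j))$. Let $\cF_{0,j}$ be $\cF_0$ with $\varepsilon_{-j}$ replaced by an independent copy.

\begin{assumption}\label{as1}
For fixed $\tau>1$ and a fixed, sufficiently large $C_0$, the following hold for all $t,t'\in[0,1]$ and $j\ge0$:
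\begin{gather*}
\bbE G(t,\cF_0)=0,\qquad\|G(t,\cF_0)\|_6\le C_0,\qquad\|G(t,\cF_0)-G(t',\cF_0)\|_6\le C_0|t-t'|,\\
\|G(t,\cF_0)-G(t,\cF_{0,j})\|_6\le C_0(1+j)^{-\tau},\qquad\lambda_{\min}(\Gamma(t))\ge1/C_0.
\end{gather*}
\end{assumption}

A \emph{class} is a probability distribution over processes that satisfy Assumption \ref{as1} and share one occupation measure. Each subject draws a process from its class, and then a series from that process. A process is called Gaussian if $(G(t,\cF_i))_{i\in\bbZ}$ is Gaussian for each $t$, and a class is Gaussian if all its processes are. The \emph{error} of a classifier is the average of its two misclassification probabilities. The structural rules have the following elementary guarantee.

\begin{proposition}\label{prop1}
Consider two classes, possibly depending on $n$, with occupation measures $\mu_\pm$ and maximum deviations $D_\pm^*(1)$. With one training series per class, the error of the occupation rule tends to zero if $n^{1/3}W_1(\mu_+,\mu_-)\to\infty$. The error of the deviation rule tends to zero if $n^{2/9}|D_+^*(1)-D_-^*(1)|\to\infty$.
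\end{proposition}

We now define the classes used in the lower bounds. Let $k\ge3$ be odd, $0<\rho\le1/(4k)$ and $0<A\le1$. Set
\[
\psi_\pm(t)=\cos(2\pi t)\pm\rho\cos(2\pi kt).
\]
Both profiles consist of a slow wave and a ripple, and they differ only in the relative phase of the two. A subject of class $\pm$ has a starting time $U$, uniform on $[0,1]$, and produces
\begin{equation}\label{model}
z_i=\xi_i+\xi_{i-1}+e_i,\qquad e_i\sim q_{\vartheta_i},\qquad\vartheta_i=A\psi_\pm(i/n+U).
\end{equation}
Given $U$, all $\xi_i$ and $e_i$ are independent, and $\xi_i\sim N(0,1)$. We consider two noise densities:
\begin{itemize}
\item Model B (bounded noise): $q_\vartheta(x)=\frac12\{1+\frac{\vartheta}{20}\cos(\pi x)\}$ on $[-1,1]$.
\item Model G (Gaussian noise): $q_\vartheta$ is the density of $N(0,(1+\vartheta/20)^{-1})$.
\end{itemize}

\begin{proposition}\label{prop2}
In either model, \eqref{model} defines two classes that satisfy Assumption \ref{as1} uniformly in $(k,\rho,A)$. For an absolute constant $c>0$,
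\[
W_1(\mu_+,\mu_-)\ge cA\rho,\qquad D_+^*(1)-D_-^*(1)\ge cA\min(\rho,k^{-2}).
\]
\end{proposition}

\subsection{Limits of convolution-based classification}

Our main theorem compares the distributions of the pooled features under these two classes.

\begin{theorem}\label{thm1}
For each $L$ there are $c_L>0$ and $n_L$ with the following property. Let $n\ge n_L$, $k\le n^{1/10}$ and $R\le n^{2/3}$. Let $V$ be any globally pooled feature vector of size $(L,R,K,Q)$, and let $P_\pm^V$ be its distributions under \eqref{model}.
\begin{enumerate}[(a)]
\item In Model B, if $R\le c_L\log n$, then
\[
\mathrm{TV}(P_+^V,P_-^V)\le(2nQ)^K\,n^{2-c_Lk/R}.
\]
\item In Model G, if $RA^2\le c_L\log n$, then
\[
\mathrm{TV}(P_+^V,P_-^V)\le(2nQ)^K\,n^2e^{-k}.
\]
\end{enumerate}
\end{theorem}

Appendix \ref{pf1} contains the proof. Every classifier based on $V$ has error at least $(1-\mathrm{TV})/2$. In part (a), a large but fixed $k$ makes the bound vanish, so the classes need not approach each other as $n$ grows.

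The proof rests on a dichotomy for transforms of $V$, such as its characteristic function at a given argument. If resampling a short block of the series noticeably changes the integrand, then by shift invariance every block does so, and the transform is negligible under both classes. Otherwise the transform has no zeros, even when the phases of the wave and the ripple are complex. Its logarithm is then analytic in the two phases. Shift invariance removes all nonconstant Fourier modes of order below $k$, so the logarithm is almost constant.

For a linear decision rule we can dispense with shift invariance, with finite precision, and with any limit on the number of summed features.

\begin{theorem}\label{thm2}
Let $A=1$ and $n\ge2$. Consider any linear read-out of order $L$ with $K$ maxima. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}[(a)]
\item In both models, the error is at least
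\[
\frac12-\frac{CL\,H}{\sqrt k}-\frac2n,\qquad\text{where }H=\begin{cases}\log n,&K=0,\\ \log^2(n)\log(nK),&K\ge1.\end{cases}
\]
\item In Model B, if $K=0$ and $k>L$, the error is at least $C^{-L}/k$ for every $n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf2}. As an example, take Rocket, whose kernels have length at most $11$, with polynomially many kernels. Let $k\asymp\log^7n$ and $\rho=1/(4k)$. By part (a), its error tends to $1/2$ for every choice of weights. By Propositions \ref{prop1} and \ref{prop2}, the error of the deviation rule tends to zero. Part (b) shows that MiniRocket, which has no maxima, is inconsistent for a fixed pair of classes however many kernels it uses.

\subsection{Exact resolution of global pooling}

We next show that the Gaussian bound in Theorem \ref{thm1} has the right order.

\begin{theorem}\label{thm3}
Let $g$ be $1$-Lipschitz on $\bbR^b$. In each case below there is a globally pooled feature of size $(1,R,1,n)$, and an affine function $S$ of it, such that $\|S-\int g\,d\mu\|_2\le C\epsilon_n$. The constant $C$ does not depend on $g$ or $R$.
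\begin{enumerate}[(a)]
\item If $R\ge b+1$, this holds with $\epsilon_n=1/\log n$, uniformly over Gaussian processes satisfying Assumption \ref{as1}.
\item If $n^\iota\le R\le n^{2/3-\iota}$ for a fixed $\iota>0$, this holds with $\epsilon_n=(R\log n)^{-1/2}$, uniformly over all processes satisfying Assumption \ref{as1}.
\end{enumerate}
\end{theorem}

The resolution $\epsilon_n^*$ is the infimum of those $\epsilon$ for which every two classes with $W_1(\mu_+,\mu_-)\ge\epsilon$ admit a globally pooled classifier of size $(L,R,K,Q)$ with error at most $1/4$. Define $\epsilon_{n,\mathrm G}^*$ in the same way for Gaussian classes.

\begin{corollary}\label{cor1}
Fix $L,K\ge1$ and $a\ge1$, and let $n\le Q\le n^a$.
\begin{enumerate}[(a)]
\item If $R$ is fixed, there are two classes, not depending on $n$, on which the smallest error of any globally pooled classifier tends to $1/2$. On the same classes, the errors of both structural rules tend to zero.
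\item If $b+1\le R\le\log n$, then $\epsilon_{n,\mathrm G}^*\asymp1/\log n$.
\item If $n^\iota\le R\le n^{2/3-\iota}$, then $\epsilon_n^*\asymp\epsilon_{n,\mathrm G}^*\asymp(R\log n)^{-1/2}$.
\end{enumerate}
Moreover, $\epsilon_{n,\mathrm G}^*\ge c\{(R+\log n)\log n\}^{-1/2}$ for all $R\le n^{2/3}$ and all large $n$.
\end{corollary}

Appendices \ref{pf3} and \ref{pfc} prove these two results. They show that a single pooled feature attains the optimal order. Dilation, finitely many further features and a nonlinear decision rule affect only the constant. To reach the resolution $n^{-1/3}$, a network must read at least of order $n^{2/3}/\log n$ observations before it pools.

Additional smoothness does not remove the gap. With $\rho=k^{-d}/4$, the autocovariances in \eqref{model} have $d$ derivatives bounded uniformly in $k$. For fixed $R$, the Gaussian lower bound is then still of order $(\log n)^{-d}$.

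\section{Discussion}\label{sec4}

The structural rules escape both lower bounds because they average over a long stretch of time before applying a nonlinear map. They combine position-dependent sums with a nonlinear decision rule, and each of our two families forbids one of these.

The results are asymptotic and concern the worst case. The constant $n_L$ is very large when $L$ is large, and we do not claim that the theorems explain accuracies observed at $n=1000$. We have not determined the sharp dependence on $K$ and $L$, the sharp power of $\log n$ in Theorem \ref{thm2}, or the exact resolution when $R$ lies between $\log n$ and a power of $n$.

\appendix
\renewcommand{\thesubsection}{S\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\section*{Supplementary Appendix: Proofs}

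We first record a standard moment inequality \citep{wu,liulin}. Let $Y_i$ be functions of $\cF_i$, and let $p\ge2$. Suppose that resampling $\varepsilon_{i-j}$ changes $Y_i$ by at most $\delta_j$ in $L_p$. Then, for every finite set $I$ and every $l\ge0$,
\begin{equation}\label{mom}
\Big\|\sum_{i\in I}\{Y_i-\bbE(Y_i\mid\varepsilon_{i-l+1},\ldots,\varepsilon_i)\}\Big\|_p\le C_p|I|^{1/2}\sum_{j\ge l}\delta_j.
\end{equation}
For $l=0$ the conditional expectation is the mean. The bound follows by applying Burkholder's inequality, for each $j\ge l$, to the reversed martingale differences $\bbE(Y_i\mid\varepsilon_{i-j},\ldots,\varepsilon_i)-\bbE(Y_i\mid\varepsilon_{i-j+1},\ldots,\varepsilon_i)$. Under Assumption \ref{as1}, it applies to the products $X_i$ of Section \ref{sec21} with $p=3$ and $\delta_j=C(1+j)^{-\tau}$.

\subsection{Proofs of Propositions \ref{prop1} and \ref{prop2}}

For Proposition \ref{prop1}, use \eqref{mom} and the Lipschitz condition. On each of the $\lceil n^{1/3}\rceil$ intervals, $\sup_t|\widehat\gamma(t)-\gamma(t)|$ has $L_3$ norm at most $Cn^{-1/3}$. Since $\Phi$ is Lipschitz,
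\[
\bbE W_1(\widehat\mu,\mu)\le\bbE\int_0^1|\widehat\phi-\phi|\,dt\le Cn^{-1/3},\qquad\|D(1)-D^*(1)\|_3\le Cn^{1/9}n^{-1/3}.
\]
The triangle inequality and Markov's inequality give both claims.

For Proposition \ref{prop2}, generate $e_i$ by applying the quantile function of $q_{\vartheta_i}$ to a uniform innovation. In both models this is Lipschitz in $\vartheta\in[-2,2]$ in the $L_6$ norm. Also $|\psi_\pm'|\le5\pi/2$, and the series is one-dependent. The variance $v$ of $q_\vartheta$ is $1/3-\vartheta/(10\pi^2)$ in Model B and $(1+\vartheta/20)^{-1}$ in Model G. We have $\gamma(t,0)=2+v$, $\gamma(t,1)=1$, and $\gamma(t,j)=0$ for $j\ge2$. The eigenvalues of $\Gamma$ thus lie in $[v,4+v]$, and Assumption \ref{as1} holds. By periodicity, the occupation measure does not depend on $U$.

Next, $\phi_1=(\Gamma^{-1})_{11}$ and $d\phi_1/dv=-(\Gamma^{-2})_{11}\le-(4+v)^{-2}$. Hence $d\phi_1/d\vartheta\ge c$. It therefore suffices to compare the functions $\cos x\pm\rho\cos kx$ on $[0,\pi]$.

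Both functions decrease on $[\pi/6,5\pi/6]$. They exceed $3/4$ on $[0,\pi/6]$, are below $-3/4$ on $[5\pi/6,\pi]$, and have modulus at most $7/12$ on $[\pi/3,2\pi/3]$. Each therefore agrees with its decreasing rearrangement on $[\pi/3,2\pi/3]$. The $W_1$ distance between their distributions is the $L_1$ distance between their quantile functions, so it is at least $\pi^{-1}\int_{\pi/3}^{2\pi/3}2\rho|\cos kx|\,dx\ge c\rho$.

Since $k$ is odd, both ranges are symmetric about zero. The maximum of $\psi_+$ is $1+\rho$. By considering $x\le\pi/(2k)$ and $x>\pi/(2k)$ separately,
\[
1+\rho-(\cos x-\rho\cos kx)=(1-\cos x)+\rho(1+\cos kx)\ge\min\{\rho,1/(2k^2)\}.
\]
This gives the bound on the maximum deviations. \eop

\subsection{A dichotomy for shift-invariant products}

Let $\nu$ be a probability measure on a space $\mathcal X$. Let $P\subset\bbZ_n$ contain $0$ and be a union of at most $\ell$ arcs of at most $R\le n^{2/3}$ indices. Let $w:\mathcal X^P\to\mathbb C$ be measurable with $|w|\le1$. For integrable complex functions $p=(p_i)_{i\in\bbZ_n}$ with $\int p_i\,d\nu=1$, write
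\[
\bbE_pF=\int F(x)\prod_ip_i(x_i)\,d\nu^{\otimes n}(x),\qquad Z(p)=\bbE_p\prod_{i\in\bbZ_n}w(x_{i+P}).
\]
Put $\Delta=7\ell^4$ and $M=n^{1/(48\Delta^2)}$.

\begin{lemma}\label{lem}
If $n$ exceeds a constant depending only on $\ell$, then at least one of the following holds.
\begin{enumerate}[(i)]
\item We have $|Z(p)|\le\exp(-n^{1/8})$ whenever all $p_i$ are positive and $\int p_i^{-1}d\nu\le M^{1/R}$.
\item There are $m\le n$ bounded functions $h_1,\ldots,h_m$ and a constant $\theta$ with $|\theta|=1$, none depending on $p$, such that $Z=\theta Z_m$, where $Z_j(p)=\bbE_p\prod_{j'\le j}(1+h_{j'})$. Whenever all $\int|p_i|^2d\nu\le M^{1/R}$, every $Z_j(p)$ is nonzero and $|Z_j(p)/Z_{j-1}(p)-1|\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Blocks and their influence.} Cut $\bbZ_n$ into $m=\lceil n/R\rceil$ consecutive arcs $I_1,\ldots,I_m$. All have length $R$, except that the last may be shorter. Put $N_j=I_j+P-P$, so that every window $i+P$ that meets $I_j$ lies in $N_j$. We have $|N_j|+|I_j|\le(3\ell^2+1)R\le\Delta R$.

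Call $j$ and $j'$ adjacent if $N_j\cap N_{j'}\ne\emptyset$. In that case $I_{j'}$ meets $I_j+P-P+P-P$, which is a union of at most $\ell^4$ arcs of length at most $5R$. Each such arc meets at most seven blocks. Hence each $j$ is adjacent to at most $\Delta$ indices, itself included.

For an arc $I$, let $W_I$ be the product of those factors $w(x_{i+P})$ whose window meets $I$. Let $W_I'$ be the same product after $x_I$ is resampled independently. Put
\[
Y_I=1-\operatorname{Re}(W_I\overline{W_I'})\in[0,2].
\]
Under any product probability measure,
\begin{equation}\label{infl}
\bbE Y_I=1-\bbE\,|\bbE(W_I\mid x_{I^c})|^2.
\end{equation}
Under $\nu^{\otimes n}$, this takes one value $\eta$ for all arcs of length $R$. For shorter arcs it is at most $\eta$. Indeed, if $I\subset\tilde I$, then $W_{\tilde I}$ is $W_I$ times a factor of modulus at most one that does not involve $x_I$. Jensen's inequality in \eqref{infl} then gives $\bbE Y_I\le\bbE Y_{\tilde I}$. Set $\eta_0=n^{-1/12}$.

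\emph{Case 1: $\eta\ge\eta_0$.} Let $p$ be as in (i). For a block $I_j$ of length $R$, the variable $Y_{I_j}$ depends on at most $\Delta R$ coordinates, counting the resampled ones. A change of measure and the Cauchy--Schwarz inequality give $\eta^2\le2M^\Delta\bbE_pY_{I_j}$.

Choose greedily a set $J$ of at least $(m-1)/\Delta$ such blocks, no two adjacent. No window meets two of them. Integrate first over these blocks, and bound by one the modulus of each factor that meets none of them. Since the sets $N_j$, $j\in J$, are disjoint, \eqref{infl} yields
\[
|Z(p)|\le\prod_{j\in J}\bbE_p\big|\bbE_p(W_{I_j}\mid x_{I_j^c})\big|\le\prod_{j\in J}(1-\bbE_pY_{I_j})^{1/2}\le\exp\Big\{-\frac{(m-1)\eta_0^2}{4\Delta M^\Delta}\Big\}.
\]
As $m\ge n^{1/3}$ and $M^\Delta\le n^{1/48}$, the right side is at most $\exp\{-n^{7/48}/(8\Delta)\}$. This proves (i) for large $n$.

\emph{Case 2: $\eta<\eta_0$.} We first rewrite the product so that all its factors are close to one. Write $w=|w|u$ with $|u|=1$, and let $\Theta(x)=\prod_iu(x_{i+P})$. Given a reference configuration $x^0$, let $x^{(j)}$ agree with $x$ on $I_1\cup\cdots\cup I_j$ and with $x^0$ elsewhere. Put $r_j=\Theta(x^{(j)})/\Theta(x^{(j-1)})$. This ratio involves only the coordinates of $x$ and $x^0$ in $N_j$.

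If $s=|s|r$ with $|s|\le1$ and $|r|=1$, then $|1-r|^2\le4|1-s|^2\le8(1-\operatorname{Re}s)$. Apply this to $s=W_{I_j}(x^{(j)})\overline{W_{I_j}(x^{(j-1)})}$. When $x$ and $x^0$ are independent with law $\nu^{\otimes n}$, the two configurations differ by resampling $I_j$. Hence $\bbE|r_j-1|^2\le8\eta_0$.

By Markov's inequality, the event $\{x^0:\bbE_x|r_j-1|^2>24\Delta\eta_0\}$ has probability at most $1/(3\Delta)$. It is determined by $x^0_{N_j}$. The Lov\'asz local lemma \citep[Chapter 5]{as} states that events of probability at most $1/(e\Delta)$, each mutually independent of all but at most $\Delta-1$ others, can all be avoided. Fix an $x^0$ that avoids these $m$ events, and set
\[
\theta=\Theta(x^0),\qquad1+h_j(x)=r_j(x)\prod_{i\in I_j}|w(x_{i+P})|.
\]
The ratios telescope, so $\prod_iw(x_{i+P})=\theta\prod_j(1+h_j)$. Each $h_j$ depends only on $x_{N_j}$, and $|h_j|\le2$. Moreover $|h_j|\le|r_j-1|+1-|W_{I_j}|$ and $(1-|W_{I_j}|)^2\le Y_{I_j}$. Therefore, under $\nu^{\otimes n}$,
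\[
\|h_j\|_2\le t_n:=6\sqrt\Delta\,n^{-1/24},
\]
and $t_n\le1$ for large $n$.

Now let $p$ be as in (ii). For $S\subset\{1,\ldots,m\}$, put $\zeta(S)=\bbE_p\prod_{j\in S}h_j$. The set $S$ contains at least $|S|/\Delta$ pairwise nonadjacent indices, and the product involves at most $\Delta R|S|$ coordinates. By the Cauchy--Schwarz inequality,
\[
|\zeta(S)|\le\lambda_n^{|S|},\qquad\lambda_n=2t_n^{1/\Delta}M^\Delta=2(6\sqrt\Delta)^{1/\Delta}n^{-1/(48\Delta)}.
\]
Take $n$ so large that $\Delta^22^\Delta\lambda_n\le1/3$.

For $E\subset\{1,\ldots,m\}$, let $Z_E=\bbE_p\prod_{j\in E}(1+h_j)$, so that $Z_\emptyset=1$. We show by induction on $|E|$ that $|Z_E/Z_{E\setminus\{j\}}-1|\le1/2$ for all $j\in E$. In particular, $Z_E\ne0$. Expand the product, and group the terms containing $h_j$ by the connected component $S$ of $j$ among the indices of the term. This gives
\[
Z_E=Z_{E\setminus\{j\}}+\sum_{S\subset E\text{ connected},\ j\in S}\zeta(S)\,Z_{E\setminus\bar S},
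\]
where $\bar S\supset S$ consists of all indices adjacent to an element of $S$. Since $|\bar S|\le\Delta|S|$, the induction hypothesis gives $|Z_{E\setminus\bar S}|\le2^{\Delta|S|}|Z_{E\setminus\{j\}}|$. A connected set of size $s$ containing $j$ is traced by a walk of length $2(s-1)$ from $j$, so there are at most $\Delta^{2s}$ such sets. Hence
\[
|Z_E/Z_{E\setminus\{j\}}-1|\le\sum_{s\ge1}(\Delta^22^\Delta\lambda_n)^s\le1/2.
\]
Taking $E=\{1,\ldots,j\}$ proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}

Let $\ell=3L+1$, let $\Delta$ and $M$ be as above, and put $c_L=1/(96\Delta^2)$. Set $\sigma=c_L\log(n)/R$ in Model B and $\sigma=1$ in Model G. In both cases $1\le\sigma\le\log n$.

\emph{Step 1: reduction to products.} Fix a possible value $v$ of $V$, and use the functions $f_{r,i}$ selected by $v_1,\ldots,v_{r-1}$. The indicator of $\{V=v\}$ is then a product over $r$ of terms
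\[
\frac1{2\pi}\int_0^{2\pi}e^{-\ii tv_r}\prod_ie^{\ii tf_{r,i}}\,dt\qquad\text{or}\qquad\prod_i\bbI\{f_{r,i}\le v_r\}-\prod_i\bbI\{f_{r,i}<v_r\}.
\]
A sum has at most $nQ+1$ values. A maximum has at most $Q+1$ values, each of which gives two terms. Both counts are at most $2nQ$. It therefore suffices to prove
\begin{equation}\label{goal}
\Big|\bbE_+\prod_iw_i(z_{i+P})-\bbE_-\prod_iw_i(z_{i+P})\Big|\le n^2e^{-\sigma k}
\end{equation}
whenever $|w_i|\le1$ and $w_i$ equals a common function $w_*$ for all $i\notin B$. Here $\bbE_\pm$ denotes expectation under class $\pm$.

\emph{Step 2: removal of the boundary.} We place the series on the cycle and mark its starting point at random. Let $x_i=(e_i,\xi_i,\xi_i',\omega_i)$, $i\in\bbZ_n$, have mutually independent components. The variables $\xi_i,\xi_i'$ are standard normal, and the mark $\omega_i$ is Bernoulli with mean $1/n$. For two phases $\alpha$ and $\beta$, the density of $e_i$ is $q_{\vartheta_i}$, where
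\begin{equation}\label{phases}
\vartheta_i=A\{\cos(2\pi i/n+\alpha)+\rho\cos(2\pi ki/n+\beta)\}.
\end{equation}
Let $\nu$ be the law of $x_i$ when $\vartheta_i=0$. Then $x_i$ has density $p_i=q_{\vartheta_i}/q_0$ with respect to $\nu$.

Put $\tilde z_i=\xi_i+(1-\omega_i)\xi_{i-1}+\omega_i\xi_i'+e_i$, and fix a real $t$. To site $i$ attach the factor $e^{\ii t\omega_i}w_j(\tilde z_{i+P})$ if there is a unique $j\in B$ with $\omega_{i-j+1}=1$. Otherwise attach $e^{\ii t\omega_i}w_*(\tilde z_{i+P})$. This factor has the form $w(x_{i+\tilde P})$ for a single function $w$, with
\[
\tilde P=P\cup(P-1)\cup(1-B)\cup\{0\}.
\]
The set $\tilde P$ is a union of at most $\ell$ arcs of at most $R$ indices. Let $Z(\alpha,\beta)$ be the expected product of these factors.

Suppose that the only mark is at site $s+1$. Then $(\tilde z_{s+j})_{j=1}^n$ has the form \eqref{model}, with parameters \eqref{phases} at the phases $(\alpha+2\pi s/n,\beta+2\pi ks/n)$. Its $j$th position receives the factor $w_j$. The operation $(2\pi)^{-1}\int_0^{2\pi}e^{-\ii t}(\cdot)\,dt$ restricts the expectation to the event of exactly one mark, whose probability is $(1-1/n)^{n-1}\ge1/e$.

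Now take $\alpha=2\pi U$, with $\beta=2\pi kU$ for class $+$ and $\beta=2\pi kU+\pi$ for class $-$. Since $U+s/n$ is uniform modulo one, averaging the restricted expectation over $U$ gives $(1-1/n)^{n-1}\bbE_\pm\prod_iw_i(z_{i+P})$. Thus \eqref{goal} follows for large $n$ once we show, for every $t$ and all real phases, that
\begin{equation}\label{osc}
|Z(\alpha,\beta)-Z(\alpha',\beta')|\le Cnk\,e^{-\sigma k}.
\end{equation}

\emph{Step 3: complex phases.} Let $|\operatorname{Im}\alpha|,|\operatorname{Im}\beta|\le\sigma$. Then $u=\vartheta_i/20$ satisfies $|u|\le Ae^\sigma/10$.

In Model B, $p_i=1+u\cos(\pi e_i)$. Hence $\int|p_i|^2d\nu\le e^{2\sigma}=M^{1/R}$. For real phases, $\int p_i^{-1}d\nu\le10/9\le M^{1/R}$.

In Model G, $p_i=(1+u)^{1/2}\exp(-ue_i^2/2)$ with $|u|\le0.3A$. Direct integration gives
\[
\int|p_i|^2d\nu=\Big(1+\frac{|u|^2}{1+2\operatorname{Re}u}\Big)^{1/2},\qquad\int p_i^{-1}d\nu=(1-u^2)^{-1/2}\quad(u\text{ real}).
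\]
Both are at most $e^{A^2}\le M^{1/R}$.

In both models $\int p_i\,d\nu=1$, and $\bbE_pF$ is analytic in $(\alpha,\beta)$ for bounded $F$. So Lemma \ref{lem} applies with the window $\tilde P$. Under alternative (i), \eqref{osc} holds because $\sigma k\le n^{1/10}\log n\le n^{1/8}$ for large $n$.

\emph{Step 4: symmetry.} Under alternative (ii), use the principal logarithm to define
\[
\cL(\alpha,\beta)=\sum_{j=1}^m\log(Z_j/Z_{j-1}).
\]
On the strip, $\cL$ is analytic, $2\pi$-periodic in each phase and bounded by $n$, and $Z=\theta e^{\cL}$. Shifting the contours shows that its Fourier coefficients satisfy
\[
|\widehat\cL(r,s)|\le n\,e^{-\sigma(|r|+|s|)},\qquad(r,s)\in\bbZ^2.
\]

Adding $(2\pi/n,2\pi k/n)$ to the phases replaces $p_i$ by $p_{i+1}$, which leaves $Z$ unchanged. The resulting change in $\cL$ is continuous, takes values in $2\pi\ii\bbZ$, and has mean zero over the real phases. It is therefore zero. Consequently $\widehat\cL(r,s)=0$ unless $n$ divides $r+ks$.

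If $|r|+|s|<k$, then $|r+ks|<k^2\le n$. Divisibility then forces $r=-ks$, and so $r=s=0$. For real phases we conclude that
\[
|\cL(\alpha,\beta)-\widehat\cL(0,0)|\le n\sum_{j\ge k}4j\,e^{-\sigma j}\le Cnk\,e^{-\sigma k}.
\]
For real phases we also have $|Z|\le1$, so $\operatorname{Re}\cL\le0$. The exponential is $1$-Lipschitz on this half-plane, and \eqref{osc} follows. \eop

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}

Let $y$ be uniform on $\{-1,1\}^k$, with mean $\bar y=k^{-1}\sum_jy_j$ and parity $\chi(y)=\prod_jy_j$. We need the following bound of \citet{abfr}, whose short proof we include.

\begin{lemma}\label{parity}
If $T$ is a polynomial of degree at most $d$ in $y$, then $\bbI\{T>0\}\ne\bbI\{\chi=1\}$ with probability at least $1/2-(d+1)/(2\sqrt k)$.
\end{lemma}

\begin{proof}
After subtracting a small constant, we may assume that $T$ never vanishes. Suppose there are fewer than $\sum_{j<(k-d)/2}\binom kj$ disagreements. Then some nonzero multilinear polynomial $q$ of degree below $(k-d)/2$ vanishes at all of them. The function $q^2T\chi$ is nonnegative and not identically zero. Yet it has mean zero, because $q^2T$ has degree below $k$. This is a contradiction. The bound follows since the $\mathrm{Bin}(k,1/2)$ distribution is symmetric and has atoms of size at most $k^{-1/2}$.
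\end{proof}

For part (a), we simulate a series of class $\chi(y)$ in such a way that each observation reads few entries of $y$.

\emph{Step 1: the class as a parity.} Let $U$ be uniform and independent of $y$. Put $a_i=2\pi(i/n+U)$ and
\[
\vartheta_i=\cos(a_i+\pi\bar y/2)+\rho\cos(ka_i+k\pi/2).
\]
The number of negative entries of $y$ is $k(1-\bar y)/2$. Hence $\vartheta_i=\psi_{\chi(y)}(i/n+U+\bar y/4)$. Given $y$, the shift $U+\bar y/4$ is uniform modulo one. So drawing $e_i\sim q_{\vartheta_i}$ produces a series of class $\chi(y)$.

\emph{Step 2: a coin.} Draw $N\sim\mathrm{Poisson}(\pi/2)$ and independent uniform indices $j_1,\ldots,j_N\in\{1,\ldots,k\}$. Declare heads if an independent uniform variable falls below
\[
\frac12+\frac1{20}\Big\{e^{\pi/2}\cos(a_i+N\pi/2)\,y_{j_1}\cdots y_{j_N}+\rho\cos(ka_i+k\pi/2)\Big\}.
\]
This number lies in $[0,1]$. By Taylor's series for the cosine at $a_i$, the probability of heads given $(y,U)$ is $\pi_i=1/2+\vartheta_i/20$.

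\emph{Step 3: the noise.} In Model B, toss one coin. Draw $e_i$ from the density $\frac12\{1\pm\frac12\cos(\pi x)\}$, with the plus sign on heads. The resulting mixture is $q_{\vartheta_i}$.

In Model G, draw a proposal $X\sim N(0,2)$ and toss a $\mathrm{Poisson}(X^2/2)$ number of fresh coins. Accept $X$ if there are no heads, and otherwise repeat. The acceptance probability is $\exp(-\pi_iX^2/2)$. The accepted value is thus normal with precision $1/2+\pi_i=1+\vartheta_i/20$.

Let $\Omega$ collect all the randomness other than $y$, drawn in advance. The repetition stops no later than the first proposal that requires no coins. So $\Omega$ determines a set of entries of $y$ on which $z_i$ can depend. Its size is bounded by a variable whose law does not depend on $(i,k,n)$. That variable has a finite exponential moment, being an iterated random sum of counts with finite exponential moments. By a union bound, outside an event of $\Omega$ of probability at most $1/n$, every $z_i$ depends on at most $C\log n$ entries of $y$.

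Fix $\Omega$ outside that event. Every $L$-local function of $\bz$ is then a polynomial in $y$ of degree at most $d_0=CL\log n$. If $K=0$, Lemma \ref{parity} finishes the proof.

\emph{Step 4: maxima.} We use the random polynomial for the OR function from \citet{abfr}. For $0\le j\le\lceil\log_2n\rceil$ and $1\le l\le\lceil12\log(nK)\rceil$, let $S_{jl}\subset\{1,\ldots,n\}$ contain each index independently with probability $2^{-j}$. For $v\in\{0,1\}^n$, put
\[
\mathcal O(v)=1-\prod_{j,l}\Big(1-\sum_{i\in S_{jl}}v_i\Big).
\]
Then $\mathcal O(0)=0$. If $2^{j-1}<\sum_iv_i\le2^j$, each $S_{jl}$ contains exactly one nonzero position with probability at least $1/(2e)$. So $\mathcal O(v)=\max_iv_i$ except with probability at most $(nK)^{-2}$.

Fix $r$, and let $x_1<x_2<\cdots$ be the finitely many values of the $f_{r,i}$ as $i$ and $y$ vary. Then
\[
\Psi_r(\max_if_{r,i})=\Psi_r(x_1)+\sum_s\{\Psi_r(x_{s+1})-\Psi_r(x_s)\}\max_i\bbI\{f_{r,i}>x_s\}.
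\]
Replace each maximum on the right by $\mathcal O$. The indicators are $L$-local, so $T$ becomes a polynomial in $y$ of degree at most $Cd_0\log(n)\log(nK)$. For fixed $y$, at most $nK$ distinct nonzero vectors $v$ occur. The polynomial therefore equals $T$ at $y$ except with probability at most $1/n$. Apply Lemma \ref{parity} for each realization of the sets $S_{jl}$, and average. This proves part (a).

For part (b), let $j$ be uniform on $\{0,\ldots,2k-1\}$. Use \eqref{phases} with $\alpha_j=2\pi U+\pi j/k$ and $\beta=2\pi kU$. This gives class $+$ for even $j$ and class $-$ for odd $j$. Generate each $e_i$ from one coin with bias $1/2+\vartheta_i/20\in[0.4,0.6]$, as in Step 3. Condition on all variables other than $j$ and these $n$ independent coins.

Then $T$ is a multilinear polynomial of degree at most $L$ in the coins. Its mean $\bar T(\alpha)$ is a trigonometric polynomial of degree at most $L<k$, so $\sum_j(-1)^j\bar T(\alpha_j)=0$. Hence $\bar T(\alpha_j)\le0$ for some even $j$, or $\bar T(\alpha_j)>0$ for some odd $j$.

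For that $j$, put $Y=T-\bar T(\alpha_j)$. Hypercontractivity states that a polynomial of degree $L$ in independent bits with biases in $[0.4,0.6]$ satisfies $\|Y\|_4\le C^L\|Y\|_2$ \citep[Chapter 10]{od}. If $Y\not\equiv0$, H\"older's inequality gives
\[
\bbE\max(\pm Y,0)=\tfrac12\|Y\|_1\ge\frac{\|Y\|_2^3}{2\|Y\|_4^2}.
\]
By the Cauchy--Schwarz inequality, each of $\{Y\ge0\}$ and $\{Y\le0\}$ has probability at least $C^{-L}$, for a larger $C$. This also holds if $Y\equiv0$. One of these events implies misclassification, and the index $j$ has probability $1/(2k)$. \eop

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}

We may assume $g(0)=0$, so that $F=g\circ\Phi$ is bounded and Lipschitz. In both parts, $S$ is the average of a function $f$ over all windows contained in the series. The windows that wrap around form $B$ and contribute zero. We will have $|f|\le Cn^{1/4}$, so rounding $f$ to $n+1$ equally spaced levels costs $O(n^{-3/4})$.

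For part (a), put $x_0=e^{-\gamma(t,0)}$ and $x_j=e^{-\gamma(t,0)-\gamma(t,j)}$ for $1\le j\le b$. These coordinates lie in $[e^{-2C_0^2},1]$. So $F$ is a Lipschitz function of $x$, which we extend to $[-1,1]^{b+1}$. By Jackson's theorem, it is uniformly within $C/d$ of a polynomial $\sum_ua_ux^u$ with $u\in\{0,\ldots,d\}^{b+1}$. This polynomial is bounded on the cube, so its Chebyshev expansion gives $\sum_u|a_u|\le C^d$.

By the Fej\'er--Riesz factorization of nonnegative trigonometric polynomials, each $u$ has a real kernel $w_u\in\bbR^{b+1}$ with
\[
\Big|\sum_{l=0}^bw_{u,l}e^{\ii l\omega}\Big|^2=2u_0+2\sum_{j=1}^bu_j(1+\cos j\omega).
\]
Integrate this identity against the spectral measure at time $t$. It shows that the Gaussian variable $\sum_lw_{u,l}G(t,\cF_{i+l})$ has variance $-2\log x^u$. Its cosine therefore has mean $x^u$. Take
\[
f(z_i,\ldots,z_{i+b})=\sum_ua_u\cos\Big(\sum_lw_{u,l}z_{i+l}\Big).
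\]
Since $|w_u|^2\le2(b+1)d$, both $|f|$ and its Lipschitz constant are at most $C^d$. Replacing $z_{i+l}$ by $G(i/n,\cF_{i+l})$ costs $C^d/n$, and \eqref{mom} bounds the fluctuation of $S$. Hence
\[
\Big\|S-\int g\,d\mu\Big\|_2\le C/d+C^dn^{-1/2}.
\]
Choose $d=\lfloor c\log n\rfloor$, with $c$ so small that $C^d\le n^{1/4}$.

For part (b), let $\Lambda=\lambda(R\log n)^{1/2}$ for a small constant $\lambda>0$. Take a real kernel of integral one whose Fourier transform is smooth and supported in the unit ball. Let $F_\Lambda$ be the convolution of $F$ with this kernel at scale $1/\Lambda$. Then $|F_\Lambda-F|\le C/\Lambda$. By the Paley--Wiener theorem, $F_\Lambda$ is entire and
\[
|F_\Lambda(x+\ii v)|+|\nabla F_\Lambda(x+\ii v)|\le Ce^{\Lambda|v|}.
\]
In a window of length $R$, let $s_1$ and $s_2$ be the averages of the products $X_i$ computed within its first and its second $\lfloor R/2\rfloor$ observations. Let $\Pi$ be the projection onto the ball of radius $\varrho=(\log(n)/R)^{1/2}$. Take
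\[
f=\operatorname{Re}F_\Lambda\Big(\frac{s_1+s_2}2+\ii\,\Pi\Big(\frac{s_1-s_2}2\Big)\Big).
\]
As a function of $(s_1,s_2)$, both $|f|$ and its Lipschitz constant are at most $Cn^\lambda$.

Suppose first that $s_1,s_2$ are independent $N(\gamma,\Sigma)$ vectors with $\|\Sigma\|\le C/R$. Their centered half-sum $Z$ and their half-difference $Z'$ are independent and identically distributed. So the law of $Z+\ii Z'$ is invariant under multiplication by unit complex numbers. The mean value property gives $\bbE F_\Lambda(\gamma+Z+\ii Z')=F_\Lambda(\gamma)$. By H\"older's inequality and Gaussian tail bounds, the projection changes this mean by at most
\[
C\,\bbE\big(|Z'|e^{\Lambda|Z'|}\bbI\{|Z'|>\varrho\}\big)\le CR^{-1/2}n^{C\lambda^2-c}.
\]

For the actual window at time $t$, replacing each $z_i$ by $G(t,\cF_i)$ changes $(s_1,s_2)$ by $O(R/n)$ in $L_1$. Next replace each centered product by its conditional expectation given its last $\lceil R^{1/4}\rceil$ innovations. Cut each half into stretches of $\lceil R^{1/2}\rceil$ terms. Delete the first $\lceil R^{1/4}\rceil$ terms of every stretch, and any incomplete stretch. By \eqref{mom}, these changes cost at most $CR^{-1/2}(R^{-(\tau-1)/4}+R^{-1/8})$.

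The remaining sums over stretches are i.i.d., with $N\asymp R^{1/2}$ in each half. After division by $R^{1/4}$ they have bounded third moments, again by \eqref{mom}. Apply Lindeberg's replacement argument to Lipschitz test functions smoothed at scale $N^{-1/6}$. It bounds the $W_1$ distance between their normalized sum and a Gaussian vector with the same covariance by $CN^{-1/6}$. Altogether, for some $\kappa>0$, the pair $(s_1,s_2)$ is within $C(R/n+R^{-1/2-\kappa})$ in $W_1$ of a Gaussian pair as above, with mean $\gamma(t)$.

Finally, each $X_i$ enters $s_1$ or $s_2$ with weight $O(1/R)$. The dependence coefficients of $f$ therefore sum to at most $Cn^\lambda$, and \eqref{mom} gives $\|S-\bbE S\|_2\le Cn^{\lambda-1/2}$. Collecting the bounds,
\[
\Big\|S-\int g\,d\mu\Big\|_2\le\frac C\Lambda+Cn^\lambda\Big(\frac Rn+R^{-1/2-\kappa}+n^{-1/2}\Big)+CR^{-1/2}n^{C\lambda^2-c}.
\]
For $n^\iota\le R\le n^{2/3-\iota}$ and small enough $\lambda$, every term after the first is $O(R^{-1/2}n^{-c'})$ for some $c'>0$. \eop

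\subsection{Proof of Corollary \ref{cor1}}\label{pfc}

For part (a), use Model B with $A=1$ and $\rho=1/(4k)$, where $k$ is a fixed odd integer with $c_Lk/R\ge K(a+1)+3$. Theorem \ref{thm1}(a) gives $\mathrm{TV}\le2^K/n$ for large $n$, uniformly over the features. Propositions \ref{prop1} and \ref{prop2} give the claim for the structural rules.

For the remaining lower bounds, use Model G with $A^2=\min\{1,c_L\log(n)/R\}$. Let $k$ be the smallest odd integer that is at least $K\log(2nQ)+3\log n$, and let $\rho=1/(4k)$. Theorem \ref{thm1}(b) gives $\mathrm{TV}\le1/n$. Proposition \ref{prop2} gives
\[
W_1(\mu_+,\mu_-)\ge cA/k\ge c\{(R+\log n)\log n\}^{-1/2}.
\]
Since $\epsilon_n^*\ge\epsilon_{n,\mathrm G}^*$, this proves all the lower bounds.

For the upper bounds, let $g$ attain $W_1(\mu_+,\mu_-)$, and take $S$ from Theorem \ref{thm3}. Threshold $S$ at the midpoint of $\int g\,d\mu_+$ and $\int g\,d\mu_-$. By Markov's inequality, the error is at most $4C^2\epsilon_n^2/W_1(\mu_+,\mu_-)^2$. This is at most $1/4$ once $W_1(\mu_+,\mu_-)\ge4C\epsilon_n$. \eop

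\end{document}
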